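# Last-Iterate Rates for the Modified Two-Subgradient Extragradient Algorithm without a Global Boundary Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the modified two-subgradient extragradient algorithm (MTSEGA) of Chen and Ye for a solvable variational inequality in Hilbert space. The mapping $F$ is monotone and $L$-Lipschitz. The feasible set is $\{c\le0\}$, where $c$ is convex, has a $K_1$-Lipschitz gradient and satisfies Slater's condition. For a step-size $\lambda<1/(2L)$, put $\omega=\lambda L/(1-\lambda L)$. We remove the assumption that $\|F\|\le K_2\|c'\|$ on the boundary, and prove weak convergence whenever one solution has a Lagrange multiplier $\eta$ with $\lambda K_1\eta+\omega^2<1$. If the multiplier $\bar\eta$ of the limit also satisfies $\frac12\lambda K_1\bar\eta+\omega^2<1$, then the last iterate has residual $o(n^{-1/2})$ and distance $o(n^{-1})$ from the feasible set. Both conditions follow from the hypotheses of Chen and Ye. For any given problem and starting points, both hold for all small $\lambda$. Under a local bound on $\|F\|/\|c'\|$ and a matching step-size restriction, we obtain dimension-free estimates for every $n$, with exponents that are optimal for this algorithm. Under the first condition alone, the residual can tend to zero arbitrarily slowly.

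**Keywords** two-subgradient extragradient algorithm; monotone variational inequality; last-iterate rate; Lagrange multiplier; Hilbert space

**MR(2020) Subject Classification** 65K15; 47J20; 47J25

## 1. Introduction

Let $H$ be a real Hilbert space, let $F:H\to H$ be monotone and $L$-Lipschitz continuous, and let $C\subseteq H$ be closed and convex. The variational inequality problem asks for a point $x^*\in C$ with
$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is denoted by $S$. We are concerned with the case
$$C=\{x\in H:c(x)\le0\},\tag{1.2}$$
where $c$ is convex, $c'$ is $K_1$-Lipschitz continuous, and $c$ takes a negative value. The projection $P_C$ is then a nonlinear program in its own right.

Korpelevich's extragradient algorithm [1] uses two values of $F$ and two projections onto $C$ in each iteration. Popov [2] saved one value of $F$. Censor, Gibali and Reich [3] replaced one of the projections by a projection onto a half-space, and Malitsky and Semenov [4] combined the two savings. He and Wu [6] removed the remaining projection from the algorithm of [3] by linearizing $c$, as Fukushima [5] had proposed. Chen and Ye [7] brought these ideas together in MTSEGA:
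$$y_n=P_{C_n}(x_n-\lambda F(y_{n-1})),\qquad x_{n+1}=P_{T_n}(x_n-\lambda F(y_n)),\tag{1.3}$$
where $C_n$ and $T_n$ are the half-spaces in Algorithm 3.1 below. Their main result [7, Theorem 3.6] gives weak convergence, without a rate, when $S\neq\emptyset$ and
$$\|F(x)\|\le K_2\|c'(x)\|\quad\forall x\in\partial C,\qquad\lambda<\min\Big\{\frac1{L+2K_1K_2},\frac1{3L}\Big\}.\tag{1.4}$$
They ask how the first condition in (1.4) can be guaranteed.

Rates for the last iterate are well understood when $P_C$ is available. For Popov's algorithm, the tight rate $O(n^{-1/2})$ was obtained by Golowich, Pattathil and Daskalakis [8] for unconstrained problems with additional smoothness. It was extended to constrained Lipschitz problems by Cai, Oikonomou and Zheng [9] and by Gorbunov, Taylor and Gidel [10]. These are the results closest to ours. See also [11] for an $o(n^{-1/2})$ rate of an extragradient method, and [12] for faster rates obtained with momentum. The constrained results in [9–12] all use exact projections onto $C$.

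For monotone problems with functional constraints, the bounds of Boob, Deng and Khalafi [13], Zhang, He and Muehlebach [14], and Wu, Luo and Ouyang [15] concern the weak gap and the constraint violation of averaged points. Yao, Jolaoso, Shehu and Yao [16] obtain a last-iterate rate with linearized constraints under strong monotonicity. In the merely monotone case their extragradient bounds again concern averages, and their feasibility bound does not tend to zero. Díaz Millán [17] proves strong convergence of a different half-space method. We know of no last-iterate rate for (1.3), or for the algorithm of [6], under monotonicity alone.

This paper improves the theorem of Chen and Ye without changing the iteration (1.3). Assume that $S\ne\emptyset$ and $\lambda L<1/2$. Put $\omega=\lambda L/(1-\lambda L)$, and let $\eta(u)$ be the Lagrange multiplier of $u\in S$.

1. If $\lambda K_1\eta(u)+\omega^2<1$ for one solution $u$, then the iterates converge weakly to some $\bar u\in S$ (Theorem 3.4). No boundary condition is needed. When the boundary condition holds, this range of $\lambda$ is strictly larger than the one in (1.4).
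2. If also $\frac12\lambda K_1\eta(\bar u)+\omega^2<1$, then $y_n$ has residual $o(n^{-1/2})$ and distance $o(n^{-1})$ from $C$. A local form of the boundary condition, with a matching restriction on $\lambda$, gives dimension-free bounds for every $n$ (Theorem 4.4). All these conclusions hold under (1.4).
3. The exponents in the latter bounds are optimal for MTSEGA. The factor $\frac12$ in their step-size condition is optimal as $\lambda L\to0$. Under the hypothesis of item 1 alone, no rate holds (Theorem 4.6).

The potential functions of [9, 10] rely on normal vectors to one fixed set at feasible points. In (1.3), both sequences can be infeasible, the half-spaces move, and the second projection is switched off whenever the first is inactive. Our main tool is an auxiliary sequence that follows the algorithm up to second-order errors, and on which a normal force acts only at discrete local maxima of $c$ (Lemma 4.2). Along this sequence, a potential of the type used in [9, 10] decreases up to a fourth-order error.

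Section 2 collects the assumptions and standard facts. Section 3 states the algorithm and proves its convergence. Section 4 establishes the rates and their sharpness, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $B(u,R)$ for a closed ball, $N_C$ for the normal cone of $C$, and $t_+=\max\{t,0\}$. The following conditions are in force throughout. They are conditions (H1)–(H3) of [7].

**Assumption 2.1** *(H1) $S\ne\emptyset$.*

*(H2) $\langle F(x)-F(y),x-y\rangle\ge0$ and $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in H$, where $L>0$.*

*(H3) $C$ is given by (1.2), where $c:H\to\mathbb R$ is convex and differentiable, $c'$ is $K_1$-Lipschitz continuous with $K_1>0$, and $c(\hat x)<0$ for some $\hat x\in H$.*

**Definition 2.2** *The residual of $x\in H$ is*
$$\operatorname{Res}(x)=\operatorname{dist}(x,C)+\operatorname{dist}\big(0,F(P_Cx)+N_C(P_Cx)\big).$$

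It vanishes exactly on $S$. On $C$ it is the tangent residual of [9], which dominates the natural residual $\|x-P_C(x-F(x))\|$. The projection $P_C$ enters only the analysis.

**Lemma 2.3** ([18, Theorem 18.15]) *For $x,z\in H$, the quantity $D(z,x)=c(z)-c(x)-\langle c'(x),z-x\rangle$ satisfies*
$$\frac1{2K_1}\|c'(z)-c'(x)\|^2\le D(z,x)\le\frac{K_1}2\|z-x\|^2.$$

**Lemma 2.4** ([18, Chapter 27], [19, Theorem 4.1]) *We have $\partial C=\{c=0\}$. At a boundary point $x$, $c'(x)\neq0$ and $N_C(x)=\{tc'(x):t\ge0\}$. For each $u\in S$ there is a unique $\eta(u)\ge0$ such that*
$$F(u)+\eta(u)c'(u)=0,\qquad\eta(u)c(u)=0.$$

**Lemma 2.5** (Minty and Opial; see [18, 20])

*(i) If $x\in C$ and $\langle F(z),z-x\rangle\ge0$ for all $z\in C$, then $x\in S$.*

*(ii) If $y_n\rightharpoonup y$ and $F(y_n)\to w$ in norm, then $F(y)=w$.*

*(iii) If $\lim_n\|x_n-v\|$ exists for every $v\in S$, and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

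**Lemma 2.6** *If $c(x)\ge0$, then $\|c'(x)\|\,\|x-\hat x\|\ge|c(\hat x)|$. For all $x\in H$ and $\zeta\ge0$,*
$$\operatorname{dist}(x,\{c\le\zeta\})\le\frac{\|x-\hat x\|}{|c(\hat x)|}\,(c(x)-\zeta)_+.$$

**Proof** The first claim follows from $\langle c'(x),x-\hat x\rangle\ge c(x)-c(\hat x)$. If $c(x)>\zeta$, convexity gives $c(x+t(\hat x-x))\le\zeta$ for $t=(c(x)-\zeta)/(c(x)-c(\hat x))$. This proves the second. □

**Lemma 2.7** *Let $0<\theta<1$ and $\omega=\theta/(1-\theta)$. If $a,a',b\ge0$ and $a\le\theta(b+a')$, then*
$$(1+\omega)a^2\le\omega a'^2+\omega^2b^2.$$

**Proof** Multiply $(b+a')^2\le b^2/(1-\theta)+a'^2/\theta$ by $\theta^2/(1-\theta)$, and use $1+\omega=1/(1-\theta)$. □

## 3. Algorithm and its convergence

From now on,
$$\theta=\lambda L\in(0,\tfrac12),\qquad\omega=\frac\theta{1-\theta}\in(0,1).$$

**Algorithm 3.1** (MTSEGA [7]) Choose $x_1,y_0\in H$. For $n\ge1$, perform the following steps.

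Step 1. Put $g_n=c'(x_n)$, $\ell_n(z)=c(x_n)+\langle g_n,z-x_n\rangle$ and $C_n=\{z:\ell_n(z)\le0\}$. Compute
$$y_n=P_{C_n}(x_n-\lambda F(y_{n-1})).$$

Step 2. Put $T_n=\{z:\langle x_n-\lambda F(y_{n-1})-y_n,z-y_n\rangle\le0\}$. Compute
$$x_{n+1}=P_{T_n}(x_n-\lambda F(y_n)).$$

In [7] the iteration is initialized by two projections onto $C$. Taking the pair $(x_2,y_1)$ produced there as our $(x_1,y_0)$ gives the same sequences with the index shifted by one, so our results cover that version. We omit the stopping test, after which the sequences would be constant. Set
$$p_n=\|x_n-y_n\|,\qquad q_n=\|x_{n+1}-y_n\|,\qquad r_n=\|y_n-y_{n-1}\|.$$

**Lemma 3.2** *For each $n\ge1$ there are $\mu_n,\nu_n\ge0$ such that*
$$y_n=x_n-\lambda F(y_{n-1})-\mu_ng_n,\qquad x_{n+1}=x_n-\lambda F(y_n)-\nu_ng_n,\tag{3.1}$$
*and the following statements hold.*

*(i) If $\mu_n=0$, then $\nu_n=0$.*

*(ii) If $\mu_n>0$, then $\ell_n(y_n)=0$ and $\ell_n(x_{n+1})\le0$. If $\nu_n>0$, then $c(x_{n+1})\ge\ell_n(x_{n+1})=0$.*

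*(iii) $c(y_n)\le K_1p_n^2/2$ and $q_n\le\theta r_n\le\theta(p_n+q_{n-1})$.*

**Proof** Since $\ell_n\le c$, we have $C\subseteq C_n$. If $x_n-\lambda F(y_{n-1})\in C_n$, then $T_n=H$, and we take $\mu_n=\nu_n=0$. Otherwise $g_n\ne0$, $\mu_n>0$, $\ell_n(y_n)=0$ and $T_n=C_n$. The formula for the projection onto a half-space then gives (3.1), (i) and (ii).

In both cases $y_n=P_{T_n}(x_n-\lambda F(y_{n-1}))$, so nonexpansiveness of $P_{T_n}$ gives $q_n\le\theta r_n$. The triangle inequality gives $r_n\le p_n+q_{n-1}$. Finally, $c(y_n)=\ell_n(y_n)+D(y_n,x_n)\le K_1p_n^2/2$. □

As in [6, 7], we estimate the effect of infeasibility through the multiplier of a solution.

**Lemma 3.3** *For $z\in C$, put $\Delta_n(z)=\nu_n\big(D(z,x_n)-c(z)\big)\ge0$. Then*
$$\langle x_n-x_{n+1},y_n-z\rangle\ge\lambda\langle F(z),y_n-z\rangle+\Delta_n(z).\tag{3.2}$$
*For $v\in S$, the quantity $\Phi_n(v)=\|x_n-v\|^2+\omega q_{n-1}^2$ satisfies*
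$$\Phi_{n+1}(v)+2\Delta_n(v)\le\Phi_n(v)-\big(1-\lambda K_1\eta(v)-\omega^2\big)p_n^2.\tag{3.3}$$

**Proof** Lemma 3.2 gives $\nu_n\ell_n(y_n)=0$. Hence $\nu_n\langle g_n,y_n-z\rangle=-\nu_n\ell_n(z)=\Delta_n(z)$, and (3.2) follows from (3.1) and monotonicity.

For $v\in S$, Lemma 2.4, convexity and Lemma 3.2(iii) yield
$$\langle F(v),v-y_n\rangle=\eta(v)\langle c'(v),y_n-v\rangle\le\eta(v)c(y_n)\le\tfrac12K_1\eta(v)p_n^2.$$
Together with (3.2), this gives
$$\begin{aligned}\|x_{n+1}-v\|^2&=\|x_n-v\|^2-p_n^2+q_n^2-2\langle x_n-x_{n+1},y_n-v\rangle\\&\le\|x_n-v\|^2-(1-\lambda K_1\eta(v))p_n^2+q_n^2-2\Delta_n(v).\end{aligned}$$
By Lemmas 2.7 and 3.2(iii),
$$(1+\omega)q_n^2\le\omega q_{n-1}^2+\omega^2p_n^2.\tag{3.4}$$
Adding the last two inequalities proves (3.3). □

**Theorem 3.4** *Let Assumption 2.1 hold and let $\lambda L<1/2$. Suppose that some $u\in S$ satisfies*
$$\lambda K_1\eta(u)+\omega^2<1.\tag{3.5}$$
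*Then $\sum_n(p_n^2+q_n^2+r_n^2)<\infty$, the sequences $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point $\bar u\in S$, and $\nu_n\to\lambda\eta(\bar u)$.*

**Proof** By (3.3), $\Phi_n(u)$ is nonincreasing, so both sequences are bounded. Summing (3.3) and (3.4) gives
$$\sum_{n\ge1}p_n^2\le\frac{\Phi_1(u)}{1-\lambda K_1\eta(u)-\omega^2},\qquad\sum_{n\ge1}q_n^2\le\omega q_0^2+\omega^2\sum_{n\ge1}p_n^2.\tag{3.6}$$
Since $r_n\le p_n+q_{n-1}$, we also have $\sum r_n^2<\infty$.

Let $v$ be any solution. The last term of (3.3) may now have either sign, but it is summable. Therefore $\Phi_n(v)$ converges and $\sum_n\Delta_n(v)<\infty$. In particular, $\lim_n\|x_n-v\|$ exists.

Suppose that $x_{n_k}\rightharpoonup x$. Then $y_{n_k}\rightharpoonup x$. Weak lower semicontinuity of $c$ and Lemma 3.2(iii) give $x\in C$. Since $x_n-x_{n+1}\to0$, (3.2) gives $\langle F(z),x-z\rangle\le0$ for all $z\in C$. Lemma 2.5(i) and (iii) now show that $x_n\rightharpoonup\bar u\in S$, and hence $y_n\rightharpoonup\bar u$.

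If $\mu_n>0$, then $\langle g_n,y_n-\hat x\rangle=-\ell_n(\hat x)\ge|c(\hat x)|$. Thus there is $\sigma>0$ such that
$$\|g_n\|\ge\sigma\quad\text{whenever }\mu_n>0.\tag{3.7}$$
By (3.1), $\mu_n$ and $\nu_n$ are bounded. From $\Delta_n(\bar u)\to0$ and Lemma 2.3 we get $\nu_nc(\bar u)\to0$ and $\nu_n(g_n-c'(\bar u))\to0$.

Let $\nu$ be a cluster value of $\{\nu_n\}$. Along the corresponding subsequence, (3.1) gives $\lambda F(y_n)\to-\nu c'(\bar u)$ in norm. By Lemma 2.5(ii), $\lambda F(\bar u)=-\nu c'(\bar u)$. Since also $\nu c(\bar u)=0$, we conclude that $\nu=\lambda\eta(\bar u)$. □

**Remark 3.5** Since $\omega^2<2\theta$, condition (3.5) holds whenever $\lambda<1/(2L+K_1\eta(u))$. Under (1.4) we have $\eta(u)\le K_2$, and $2L+K_1K_2$ is the mean of $L+2K_1K_2$ and $3L$. It follows that (3.5) allows a strictly larger interval of step-sizes than (1.4).

The multiplier need not be bounded on $S$. For $F(s,t)=L(t,-s)$ and $c(s,t)=t$, we have $S=\{(s,0):s\ge0\}$ and $\eta(s,0)=Ls$. No constant $K_2$ as in (1.4) exists, but Theorem 3.4 applies for every $\lambda<1/(2L)$.

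## 4. Convergence rates and their sharpness

Assume (3.5), and fix $R$ with
$$R^2\ge\|x_1-u\|^2+\omega\|x_1-y_0\|^2.\tag{4.1}$$
Then $x_n\in B(u,R)$ and $q_{n-1}\le R/\sqrt\omega$ for all $n\ge1$. We call
$$\lambda,\quad L,\quad K_1,\quad R,\quad\eta(u),\quad\|c'(u)\|,\quad\|u-\hat x\|,\quad c(\hat x)$$
the *data*. Unless stated otherwise, $O(a)$ denotes a number or vector of norm at most $Ma$, where $M$ depends only on the data. The proof of Theorem 3.4 shows that $F(y_n)$, $g_n$, $\mu_n$, $\nu_n$ and $1/\sigma$ are $O(1)$. Define
$$\rho_0=1,\qquad\rho_n^2=\tfrac12\rho_{n-1}^2+r_n^2\quad(n\ge1).$$
By (3.6), $\sum_n\rho_n^2=O(1)$.

**Lemma 4.1** *For $n\ge1$:*

*(i) $p_n+q_n=O(\rho_n)$, $\operatorname{dist}(y_n,C)=O(\rho_n^2)$ and $\operatorname{Res}(y_n)=O(\rho_n)$;*

*(ii) $\rho_n\le\sqrt2\rho_{n+1}$ and $\rho_{n+1}=O(\rho_n)$;*

*(iii) $|\mu_n-\nu_n|+|\nu_{n+1}-\nu_n|=O(\rho_n)$.*

**Proof** (i) The first bound follows from $q_n\le\theta r_n$, $p_n\le q_{n-1}+r_n$ and $q_0=O(1)$. The second follows from Lemmas 3.2(iii) and 2.6.

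Let $y=P_Cy_n$. If $\mu_n>0$, then $c(y_n)\ge\ell_n(y_n)=0$, so $c(y)=0$. Thus $\mu_nc'(y)\in N_C(y)$ in all cases. By (3.1),
$$\lambda F(y)+\mu_nc'(y)=x_n-y_n+O(\rho_n)=O(\rho_n),$$
which proves the third bound.

(ii) The first inequality is immediate. By (3.1), $-\lambda F(y_n)=\nu_ng_{n+1}+O(\rho_n)$. If $\nu_n>0$, then $\ell_{n+1}(x_{n+1})=c(x_{n+1})\ge0$. Hence, in all cases,
$$P_{C_{n+1}}(x_{n+1}+\nu_ng_{n+1})=P_{C_{n+1}}(x_{n+1}).$$
Since $C\subseteq C_{n+1}$, it follows that $p_{n+1}\le\operatorname{dist}(x_{n+1},C)+O(\rho_n)=O(\rho_n)$. Therefore $r_{n+1}\le p_{n+1}+q_n=O(\rho_n)$.

(iii) Subtracting the relations in (3.1) gives $(\mu_n-\nu_n)g_n=O(\rho_n)$ and $\nu_{n+1}g_{n+1}-\nu_ng_n=O(\rho_n)$. The latter implies $(\nu_{n+1}-\nu_n)g_i=O(\rho_n)$ for both $i=n$ and $i=n+1$. In each comparison, either both multipliers vanish or (3.7) applies to one of the gradients. □

By (ii), a bounded shift of the index does not affect estimates of the form $O(\rho_n^k)$. We use this without further mention. The next lemma is the central step.

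**Lemma 4.2** *There are points $z_n=x_n+O(\rho_n)$ for $n\ge1$, and nonnegative numbers $A_n=\nu_n+O(\rho_n)$ for $n\ge2$, with the following properties. Put*
$$e_n=c'(z_n),\quad d_n=z_n-z_{n+1},\quad\gamma_n=A_n(e_n-e_{n-1}),\quad h_n=d_{n-1}-d_n+\gamma_n.$$
*Then, for $n\ge2$:*

*(i) if $A_n>0$, then $c(x_n)\ge c(z_n)\ge0\ge\max\{c(z_{n-1}),c(z_{n+1})\}$;*

*(ii) $d_{n-1}=\lambda F(y_{n-1})+A_ne_{n-1}+O(\rho_n^2)$;*

*(iii) $\|z_{n+1}-y_n\|\le\|h_n\|+O(\rho_n^2)$.*

**Proof** Call $n\ge2$ an *impact index* if $\mu_{n-1}=0$, $\mu_n>0$ and $c(x_n)>0$. Call every other $n\ge1$ *regular*.

*Step 1: $c(x_n)\le M_0\rho_n^2$ at regular indices, with $M_0=O(1)$.* This is clear for $n=1$. If $\mu_{n-1}>0$, then $\ell_{n-1}(x_n)\le0$, so $c(x_n)\le\frac12K_1\|x_n-x_{n-1}\|^2=O(\rho_n^2)$. Fix $M_0$ to cover these two cases. If $\mu_{n-1}=0<\mu_n$, regularity means that $c(x_n)\le0$.

It remains to treat $\mu_{n-1}=\mu_n=0$. Then $n-1$ is regular, and (3.1) gives $y_n=2x_n-x_{n-1}$. Hence
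$$0\ge\ell_n(y_n)=2c(x_n)-\ell_n(x_{n-1})\ge2c(x_n)-c(x_{n-1}).$$
By induction, $c(x_n)\le\frac12M_0\rho_{n-1}^2\le M_0\rho_n^2$.

*Step 2: the points $z_n$.* Define
$$\begin{array}{lll}\tau_n=0,&\zeta_n=\min\{c(x_n),0\},&\text{if $n$ is regular},\\[2pt]\tau_n=\min\{\nu_n,\ c(x_n)/\|g_n\|^2\},&\zeta_n=c(x_n)-\tau_n\|g_n\|^2\ge0,&\text{if $n$ is an impact index}.\end{array}$$
Let $z_n$ be the projection of $x_n-\tau_ng_n$ onto $\{c\le(\zeta_n)_+\}$.

At a regular index, $z_n=P_Cx_n$, and $z_n-x_n=O(\rho_n^2)$ by Step 1 and Lemma 2.6. At an impact index, $\nu_{n-1}=0$, so $\mu_n,\nu_n,\tau_n=O(\rho_n)$ by Lemma 4.1(iii). Moreover,
$$0\le c(x_n-\tau_ng_n)-\zeta_n=D(x_n-\tau_ng_n,x_n)=O(\rho_n^2),$$
and Lemma 2.6 applies again. In both cases we obtain $c(z_n)=\zeta_n\le c(x_n)$ and
$$z_n=x_n-\tau_ng_n+O(\rho_n^2),\qquad\tau_n=O(\rho_n),\qquad(\mu_n+\nu_n)\|e_n-g_n\|=O(\rho_n^2).\tag{4.2}$$
If $\zeta_n<0$, then $z_n=x_n$. Lemma 2.6 and (3.7) therefore show that
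$$1/\|e_n\|=O(1)\quad\text{whenever }\zeta_n\ge0\text{ or }\mu_n>0.\tag{4.3}$$

*Step 3: the numbers $A_n$.* For $n\ge2$, let $B_n=(\nu_{n-1}-\tau_{n-1})+\tau_n\ge0$. Then $B_n=\nu_n+O(\rho_n)$. From (3.1) and (4.2),
$$d_{n-1}=\lambda F(y_{n-1})+B_ne_{n-1}+O(\rho_n^2),\tag{4.4}$$
$$y_n=z_n-d_{n-1}+B_ne_{n-1}-(\mu_n-\tau_n)e_n+O(\rho_n^2).\tag{4.5}$$
We claim that
$$B_n>0\quad\Longrightarrow\quad\zeta_n\ge0\ge\zeta_{n-1}.\tag{4.6}$$
If $\tau_n>0$, then $n$ is an impact index and $n-1$ is regular, which gives the claim. If $\nu_{n-1}>\tau_{n-1}$, then $c(x_n)\ge0$ by Lemma 3.2(ii), so $\zeta_n\ge0$. In this case either $n-1$ is regular, or $\tau_{n-1}=c(x_{n-1})/\|g_{n-1}\|^2$ and $\zeta_{n-1}=0$. This proves (4.6).

Suppose that $\mu_n=0$ and $B_n>0$. Then $\nu_n=\tau_n=0$ and $B_n=O(\rho_n)$, so $e_{n-1}$ can be replaced by $e_n$ in (4.5). Taking the inner product with $e_n$ and using convexity, we get
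$$\begin{aligned}B_n\|e_n\|^2&=\langle e_n,y_n-z_n\rangle+\langle e_n,z_{n-1}-z_n\rangle+O(\rho_n^2)\\&\le c(y_n)+\zeta_{n-1}-2\zeta_n+O(\rho_n^2).\end{aligned}$$
By Lemma 3.2(iii), (4.6) and (4.3), $B_n=O(\rho_n^2)$.

Now set $A_n=B_n$ if $\mu_n>0$, and $A_n=0$ otherwise. Then $A_n=B_n+O(\rho_n^2)$, so (4.4) and (4.5) hold with $A_n$ in place of $B_n$. This proves (ii). If $A_n>0$, then $\mu_n>0$, so $n+1$ is regular and $\zeta_{n+1}\le0$. Together with (4.6), this proves (i).

*Step 4: proof of (iii).* By (4.5),
$$z_{n+1}-y_n=h_n+(\mu_n-\tau_n-A_n)e_n+O(\rho_n^2).\tag{4.7}$$
If $\mu_n=0$, the coefficient of $e_n$ vanishes and (iii) follows.

Let $\mu_n>0$. By (4.7), the components of $z_{n+1}-y_n$ and $h_n$ orthogonal to $e_n$ differ by $O(\rho_n^2)$. Since $0\le c(y_n)=O(\rho_n^2)$, Lemma 2.3 gives
$$\langle e_n,z_{n+1}-y_n\rangle=c(z_{n+1})-c(y_n)+O(\rho_n^2)=\zeta_{n+1}+O(\rho_n^2).\tag{4.8}$$
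In view of (4.3), it suffices to prove $|\zeta_{n+1}|\le|\langle e_n,h_n\rangle|+O(\rho_n^2)$.

We know that $\zeta_{n+1}\le0$, and the case of equality is trivial. If $\zeta_{n+1}<0$, then $c(x_{n+1})<0$, so $\nu_n=\tau_n=0$. Consequently $A_n=O(\rho_n)$ and $\gamma_n=O(\rho_n^2)$. When $A_n=0$, (4.7) and (4.8) give
$$\langle e_n,h_n\rangle=\zeta_{n+1}-\mu_n\|e_n\|^2+O(\rho_n^2)\le\zeta_{n+1}+O(\rho_n^2).$$
When $A_n>0$, convexity and (4.6) give
$$\langle e_n,h_n\rangle\le\zeta_{n-1}-2\zeta_n+\zeta_{n+1}+O(\rho_n^2)\le\zeta_{n+1}+O(\rho_n^2).$$
Since $\zeta_{n+1}<0$, either inequality implies the required bound. □

The inequalities in Lemma 4.2(i) carry no error term. This is what keeps the error in the following potential estimate at fourth order.

**Lemma 4.3** *Let $m\ge0$ satisfy $\frac12K_1m+\omega^2<1$. Suppose that $A_n\le m+O(\rho_n)$ for all $n\ge n_0$, where $n_0\ge2$. Then there is $M$, depending only on the data and on $m$, such that*
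$$\rho_n^2\le M\rho_j^2\qquad(n\ge j\ge n_0).$$

**Proof** In this proof, constants may also depend on $m$. Choose $\kappa$ with $\frac12K_1m<\kappa<1-\omega^2$, and put $\delta=\frac12(1-\kappa-\omega^2)$. Define
$$V_n=\lambda F(z_n)+A_ne_n,\qquad\xi_n=V_n-d_{n-1}-\gamma_n,\qquad\pi_n=V_n-d_n=\xi_n+h_n,$$
and
$$W_n=(1-\kappa)\|V_n\|^2+\omega\|\xi_n\|^2.$$
By Lemma 4.2(ii), $\xi_n=\lambda F(z_n)-\lambda F(y_{n-1})+O(\rho_n^2)$. In particular, $\xi_n$, $V_n$ and $\pi_n$ are $O(\rho_n)$. We first show that
$$W_{n+1}\le W_n-\delta\|\pi_n\|^2+O(\rho_n^4)\qquad(n\ge n_0).\tag{4.9}$$

Lemma 4.2(iii) gives
$$\|z_{n+1}-y_n\|\le\|\pi_n\|+\|\xi_n\|+O(\rho_n^2).\tag{4.10}$$
Hence $\|\xi_{n+1}\|\le\theta\big(\|\pi_n\|+O(\rho_n^2)+\|\xi_n\|\big)$. By Lemma 2.7 and Young's inequality,
$$(1+\omega)\|\xi_{n+1}\|^2\le\omega\|\xi_n\|^2+(\omega^2+\delta)\|\pi_n\|^2+O(\rho_n^4).\tag{4.11}$$

If $i\ge2$ and $k=i\pm1$, then Lemmas 4.2(i) and 2.3 yield
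$$A_i\langle e_i,z_i-z_k\rangle=A_i\big(c(z_i)-c(z_k)+D(z_k,z_i)\big)\ge\frac{A_i}{2K_1}\|e_i-e_k\|^2.$$
Apply this to $(i,k)=(n,n+1)$ and $(n+1,n)$, and use the monotonicity of $F$. The result is
$$2\langle V_{n+1}-V_n,d_n\rangle\le-\frac{A_n+A_{n+1}}{K_1}\|e_{n+1}-e_n\|^2.\tag{4.12}$$
Next,
$$2A_{n+1}^2\le(A_n+A_{n+1})\big(A_{n+1}+|A_{n+1}-A_n|\big)\le(A_n+A_{n+1})\big(m+O(\rho_n)\big).$$
So there is $\rho_*>0$, depending only on the data and on $m$, such that $K_1A_{n+1}^2\le\kappa(A_n+A_{n+1})$ whenever $\rho_n\le\rho_*$. For such $n$, the right side of (4.12) is at most $-\|\gamma_{n+1}\|^2/\kappa$. Therefore
$$\begin{aligned}\|V_{n+1}\|^2-\|V_n\|^2&=\|V_{n+1}-d_n\|^2-\|V_n-d_n\|^2+2\langle V_{n+1}-V_n,d_n\rangle\\&\le\|\xi_{n+1}+\gamma_{n+1}\|^2-\|\pi_n\|^2-\frac1\kappa\|\gamma_{n+1}\|^2\\&\le\frac1{1-\kappa}\|\xi_{n+1}\|^2-\|\pi_n\|^2.\end{aligned}$$
Multiplying by $1-\kappa$ and adding (4.11) proves (4.9) when $\rho_n\le\rho_*$. When $\rho_n>\rho_*$, (4.9) holds because $W_{n+1}+\delta\|\pi_n\|^2=O(\rho_n^2)$ and $\rho_n^2\le\rho_n^4/\rho_*^2$.

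We now return to the actual iterates. By (4.9), both $\|\pi_n\|^2$ and $W_{n+1}$ are $O(W_n+\rho_n^4)$. Using $d_n=V_n-\pi_n$ and (4.10), we obtain
$$\|d_n\|^2+\|z_{n+1}-y_n\|^2=O(W_n+\rho_n^4).$$
Apply this at $n$ and at $n+1$. Since $y_{n+1}-y_n=(y_{n+1}-z_{n+2})-d_{n+1}+(z_{n+1}-y_n)$, it follows that
$$r_{n+1}^2=O(W_n+\rho_n^4).\tag{4.13}$$

Fix $j\ge n_0$, and let $U_n=\rho_j^2+\sum_{i=j}^{n-1}\rho_i^4$ for $n\ge j$. By (4.9), (4.13) and $W_j=O(\rho_j^2)$, there is $M_1\ge1$, independent of $j$, such that $r_{n+1}^2\le M_1U_{n+1}$ for $n\ge j$. The recursion for $\rho_n$ then gives $\rho_n^2\le2M_1U_n$ by induction. Hence
$$U_{n+1}=U_n+\rho_n^4\le(1+2M_1\rho_n^2)U_n,$$
and so $\rho_n^2\le2M_1\exp\big(2M_1\sum_i\rho_i^2\big)\rho_j^2$. □

We can now prove the main result.

**Theorem 4.4** *Let Assumption 2.1 hold, let $\lambda L<1/2$, and let $u\in S$ satisfy (3.5). Let $\bar u$ be the weak limit of the iterates of Algorithm 3.1.*

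*(i) If $\frac12\lambda K_1\eta(\bar u)+\omega^2<1$, then*
$$\operatorname{Res}(y_n)+\|x_n-y_n\|=o(n^{-1/2}),\qquad\operatorname{dist}(y_n,C)=o(n^{-1}).$$

*(ii) Let $R$ satisfy (4.1), and suppose that $K_2\ge0$ satisfies*
$$\|F(x)\|\le K_2\|c'(x)\|\quad\forall x\in\partial C\cap B(u,R),\tag{4.14}$$
$$\tfrac12\lambda K_1K_2+\omega^2<1.\tag{4.15}$$
*Then the conclusions of (i) hold. Moreover, there is $M$, depending only on the data and on $K_2$, such that for all $n\ge1$,*
$$\operatorname{Res}(y_n)+\|x_n-y_n\|\le\frac M{\sqrt n},\qquad\operatorname{dist}(y_n,C)\le\frac Mn.\tag{4.16}$$

**Proof** (i) Choose $m>\lambda\eta(\bar u)$ with $\frac12K_1m+\omega^2<1$. By Theorem 3.4 and Lemma 4.2, $A_n\to\lambda\eta(\bar u)$. Thus Lemma 4.3 applies for some $n_0$. For $n\ge2n_0$ it gives
$$\frac n2\rho_n^2\le M\sum_{n/2\le j\le n}\rho_j^2,$$
and the right side tends to zero. Now use Lemma 4.1(i).

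(ii) Since $\bar u\in B(u,R)$, Lemma 2.4 and (4.14) give $\eta(\bar u)\le K_2$. Hence (i) applies.

Let $n\ge2$ and $A_n>0$. Then $c(x_n)\ge0$, so $x=P_Cx_n$ belongs to $\partial C\cap B(u,R)$. Also, $\|x-x_n\|\le p_n+\operatorname{dist}(y_n,C)=O(\rho_n)$. From (3.1) and $A_n=\nu_n+O(\rho_n)$ we obtain
$$\lambda F(x)+A_nc'(x)=O(\rho_n).$$
By (4.14) and Lemma 2.6, $A_n\le\lambda K_2+O(\rho_n)$. This bound is trivial when $A_n=0$.

Lemma 4.3 therefore applies with $m=\lambda K_2$ and $n_0=2$. Summing over $2\le j\le n$ shows that $n\rho_n^2$ is bounded in terms of the data and $K_2$. Lemma 4.1(i) gives (4.16). □

The second part of the next corollary answers the question of [7] about the boundary condition: only its local form is needed, and that form always holds.

**Corollary 4.5** *Let Assumption 2.1 hold.*

*(i) Under the hypotheses (1.4) of Chen and Ye, all conclusions of Theorems 3.4 and 4.4 hold.*

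*(ii) Without any boundary assumption, for each pair $x_1,y_0$ there is $\lambda_0>0$ such that these conclusions hold for every $\lambda\in(0,\lambda_0)$.*

**Proof** (i) Here $\eta(u)\le K_2$, $\lambda K_1K_2<1/2$ and $\omega<1/2$. These inequalities imply (3.5) and (4.15).

(ii) Fix $u\in S$ and let $R^2=\|x_1-u\|^2+\|x_1-y_0\|^2$. By Lemma 2.6, (4.14) holds with
$$K_2=\frac{(\|F(u)\|+LR)(\|u-\hat x\|+R)}{|c(\hat x)|}.$$
Since $\eta(u)\le K_2$ and $\omega^2<2\theta$, we may take $\lambda_0=1/(2L+K_1K_2)$. □

We finish by examining the limits of Theorem 4.4. Part (i) below uses slow rotations, as the lower bounds in [8] do. Parts (ii) and (iii) use the classical instability of a gradient step when the product of step-size and curvature exceeds $2$.

**Theorem 4.6** *Fix $\lambda,L>0$ with $\lambda L<1/2$. The problems below satisfy Assumption 2.1 with $K_1=1$. In each of them $F$ is linear, and $u=0$ is a solution with $\eta(u)=0$, so that (3.5) holds.*

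*(i) There is a family of problems and starting points in $\mathbb R^4$, satisfying (4.14) and (4.15) with common data and a common $K_2$, for which neither $\sqrt n\operatorname{Res}(y_n)$ nor $n\operatorname{dist}(y_n,C)$ tends to zero uniformly over the family.*

*(ii) For every $K_2>2/\lambda$ there are a problem in $\mathbb R^3$ and a radius $R$ satisfying (4.14), such that $\operatorname{Res}(y_n)$ does not tend to zero uniformly over the starting points satisfying (4.1).*

*(iii) For every positive sequence $\varepsilon_n\to0$ there are a problem in $\ell^2$ and starting points such that $\limsup_n\operatorname{Res}(y_n)/\varepsilon_n=\infty$.*

**Proof** (i) Identify $\mathbb R^4$ with $\mathbb C^2$. For a large integer $N$, put $\beta_1=\pi/N$, $\beta_2=N^{-1/2}$, and
$$\lambda F(a,b)=(\mathrm i\beta_1a,\ \mathrm i\beta_2b),\qquad c(a,b)=\tfrac12\big(|a-1|^2+|b|^2-3\big).$$
Take $\hat x=0$ and $R=2$, and fix $K_2>0$ satisfying (4.15). For large $N$, $F$ is monotone and $L$-Lipschitz, and (4.14) holds.

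Let $w_j=\frac12\big(1+\sqrt{1-4\beta_j^2}\big)-\mathrm i\beta_j$. Then $w_j-1=-\mathrm i\beta_j(2-w_j^{-1})$, $|w_j|\le1$, and
$$w_j=\exp\big(-\mathrm i\beta_j-\beta_j^2/2+O(\beta_j^3)\big).$$
The sequences $x_n^\circ=(w_1^n,w_2^n)$ and $y_n^\circ=2x_n^\circ-x_{n-1}^\circ$ therefore satisfy (3.1) with zero multipliers. Start the algorithm at $x_1^\circ,y_0^\circ$, which satisfy (4.1) for large $N$. Uniformly for $n\le N$, as $N\to\infty$, we have $y_n^\circ-x_n^\circ\to0$ and
$$c(x_n^\circ)=\tfrac12(e^{-n/N}-1)-\cos(\pi n/N)+o(1).$$
This is at most $-\frac12+o(1)$ for $n\le N/3$, and at least $\frac12+o(1)$ for $n=N$. Hence the first index $n$ with $\mu_n>0$ satisfies $N/3<n\le N$.

For $k=\lfloor N/3\rfloor$, the point $y_k=y_k^\circ$ is interior to $C$. Thus $\operatorname{Res}(y_k)=\|F(y_k)\|\ge1/(2\lambda\sqrt N)$.

At the index $n$, the second coordinate of $x_n-y_n$ is $w_2^n(w_2^{-1}-1+\mu_n)$. Since $\operatorname{Im}w_2^{-1}\ge\beta_2$ and $|w_2|^n\ge\frac12$, we get $p_n\ge1/(2\sqrt N)$. Hence $c(y_n)=p_n^2/2\ge1/(8N)$. Finally, $\operatorname{dist}(y_n,C)\ge c(y_n)/\|c'(y_n)\|$, and the denominator is bounded independently of $N$. This proves (i).

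*A common model for (ii) and (iii).* Let $H=\mathbb R^2\times E$, where $E=\mathbb R$ or $E=\ell^2$, and put
$$F(s,t,v)=(Lt,-Ls,0),\qquad c(s,t,v)=t+\varphi(v).$$
Here $\varphi$ is convex, $\varphi'$ is $1$-Lipschitz, $\varphi(0)=0$ and $\varphi'(0)=0$.

The projection of $x=(s,t,v)$ onto $C$ has the form $(s,t^\circ,v^\circ)$. Every element of $\lambda(F+N_C)$ at that point has the form $(\theta t^\circ,a-\theta s,a\varphi'(v^\circ))$ with $a\ge0$. Let $\theta s\ge2$. If $a\le1$, this vector has norm at least $1$. If $a\ge1$, its norm is at least $\|\varphi'(v)\|-\operatorname{dist}(x,C)$. Therefore
$$\operatorname{Res}(s,t,v)\ge\frac{\min\{1,\|\varphi'(v)\|\}}{1+\lambda}\qquad\text{if }\theta s\ge2.\tag{4.17}$$

Start at $x_1=y_0=(\alpha/\theta,-\varphi(v_1),v_1)$, where $\alpha>2$. Write
$$x_n=(s_n,t_n,v_n),\quad y_n=(\tilde s_n,\tilde t_n,\tilde v_n),\quad f_n=\varphi(v_n),\quad\psi_n=\varphi'(v_n).$$
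As long as the two quotients below are positive, the algorithm reads
$$\begin{aligned}\tilde s_n&=s_n-\theta\tilde t_{n-1},&s_{n+1}&=s_n-\theta\tilde t_n,\\\mu_n&=\frac{\theta\tilde s_{n-1}+t_n+f_n}{1+\|\psi_n\|^2},&\nu_n&=\frac{\theta\tilde s_n+t_n+f_n}{1+\|\psi_n\|^2},\\\tilde t_n&=\mu_n\|\psi_n\|^2-f_n,&t_{n+1}&=\nu_n\|\psi_n\|^2-f_n,\\\tilde v_n&=v_n-\mu_n\psi_n,&v_{n+1}&=v_n-\nu_n\psi_n.\end{aligned}\tag{4.18}$$
The following estimate uses only this recursion, $t_1=\tilde t_0=-f_1$, and the bounds $\|\psi_i\|\le\|v_i\|$ and $0\le f_i\le\|v_i\|^2/2$.

Suppose that $\mu_i,\nu_i\in(0,4]$ for $i<n$, and that $\sum_{i\le n}\|v_i\|^2\le\delta$. Then $|\tilde t_i|,|t_{i+1}|\le4\|v_i\|^2$ for $1\le i<n$. It follows that $|\tilde s_i-s_1|\le8\theta\delta$ for $i\le n$. Consequently, provided that $7\delta<\alpha$,
$$|\theta\tilde s_n-\alpha|\le2\delta,\qquad\frac{\alpha-7\delta}{1+\delta}\le\mu_n,\nu_n\le\alpha+7\delta.\tag{4.19}$$

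(ii) Take $E=\mathbb R$, $\varphi(v)=v^2/2$, $R=K_2/L$ and $2<\alpha<\min\{3,\lambda K_2\}$. Since $\|c'\|\ge1$, (4.14) holds. Condition (4.1) holds for all small $v_1$.

Choose $b\in(0,1)$ so small that, with $\delta=9b^2/(1-4/\alpha^2)$, the interval in (4.19) lies in $[1+\alpha/2,4]$. Let $0<v_1<b$. We have $v_{i+1}=(1-\nu_i)v_i$. By induction using (4.19), $|v_i|$ grows at each step by a factor in $[\alpha/2,3]$ until it first reaches $b$. Up to and including that time, $|v_i|<3b$, so the sum of the squares is at most $\delta$, as the induction requires.

At the first $n$ with $|v_n|\ge b$, we have $|\tilde v_n|\ge b$ and $\theta\tilde s_n\ge2$. By (4.17), $\operatorname{Res}(y_n)\ge b/(1+\lambda)$. This index tends to infinity as $v_1\to0$, which proves (ii).

(iii) Take $E=\ell^2$, $\alpha=7/2$ and $\delta=1/100$. The interval in (4.19) then lies in $[3,4]$. For $j\ge1$, let $b_j=2^{-j}/60$, and choose an integer $m_j\ge j$ such that $\varepsilon_n\le b_j/j$ for all $n\ge m_j$. Put $v_{1,j}=3^{-m_j}b_j$.

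We first construct a solution of (4.18), and afterwards a function $\varphi$ that generates it. Let $N_j$ be the first index $n$ with $v_{n,j}\ge b_j$, and prescribe
$$\psi_{n,j}=\begin{cases}v_{n,j},&n\ne N_j,\\v_{n,j}/\nu_n,&n=N_j,\end{cases}\qquad f_n=\sum_j\big(\psi_{n,j}v_{n,j}-\tfrac12\psi_{n,j}^2\big).$$
In particular, $f_1=\|v_1\|^2/2$.

Suppose that the steps before $n$ have been constructed with multipliers in $[3,4]$. Up to time $N_j$, the $j$th coordinate alternates in sign, grows in modulus by factors in $[2,3]$, and has modulus at most $9b_j$. After time $N_j$ it is zero. Hence
$$\sum_{i\le n}\|v_i\|^2\le\frac43\cdot81\sum_jb_j^2=\delta.$$
For each trial value $\nu_n\in[3,4]$, we have $\|\psi_n\|\le\|v_n\|$ and $0\le f_n\le\|v_n\|^2/2$. By (4.19), the quotient for $\nu_n$ in (4.18) is then a continuous map of $[3,4]$ into itself. Choose a fixed point as $\nu_n$. Then also $\mu_n\in[3,4]$, and the induction continues. Geometric growth shows that every $N_j$ is finite, and that $N_j-1\ge m_j$.

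Now put $a_j=v_{N_j,j}/\nu_{N_j}$ and
$$\varphi(v)=\sum_j\int_0^{v_j}\min\{\tau,a_j\}\,d\tau.$$
This function is convex, and its gradient $(\min\{v_j,a_j\})_j$ is $1$-Lipschitz. For $n\ne N_j$, we have $v_{n,j}\le v_{N_j,j}/4\le a_j$. It follows that $\varphi'(v_n)=\psi_n$ and $\varphi(v_n)=f_n$ for all $n$. The constructed sequences are therefore those of Algorithm 3.1.

At $n=N_j-1$,
$$\tilde v_{n,j}=\frac{\mu_n-1}{\nu_n-1}\,v_{N_j,j}\ge\frac23v_{N_j,j}\ge a_j.$$
Thus $\|\varphi'(\tilde v_n)\|\ge a_j\ge b_j/4$. By (4.17), $\operatorname{Res}(y_n)/\varepsilon_n\ge j/(4+4\lambda)$, which proves (iii). □

**Remark 4.7** These examples can also be reached from the initialization of [7]. In (i), extend $x_n^\circ,y_n^\circ$ one step backward; the added points lie in $C$. In (ii) and (iii), the starting point $a=x_1=y_0$ satisfies $a\in C$ and $a+\lambda F(a)\in C$. In the notation of [7], the choice $x_0=a+2\lambda F(a)$, $y_0=a$ then gives $x_2=y_1=a$.

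## 5. Concluding remarks

For a monotone Lipschitz variational inequality with one smooth convex constraint satisfying Slater's condition, MTSEGA converges weakly as soon as $\lambda<1/(2L)$ and one solution satisfies (3.5). The residual then tends to zero by Lemma 4.1, but it may do so arbitrarily slowly. The additional condition of Theorem 4.4(i), on the multiplier of the limit, yields the last-iterate rates $o(n^{-1/2})$ for the residual and $o(n^{-1})$ for the infeasibility. These rates hold in particular under the original hypotheses of [7].

Condition (4.15) reads $\lambda K_1K_2<2(1-\omega^2)$, while Theorem 4.6(ii) excludes a uniform rate when $\lambda K_1K_2>2$. The two thresholds meet as $\lambda L\to0$. We have not determined the exact threshold for fixed $\lambda L$, nor whether (3.5) is optimal for convergence. The constant $M$ in (4.16) comes from a Gronwall argument and may be large. The exponents in (4.16) are optimal for MTSEGA, and we make no such claim for other algorithms. An extension to several constraints would require a replacement for Lemma 4.2, whose proof uses the fact that the normal cone is a single ray.

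## References

[1] G. M. KORPELEVICH. *The extragradient method for finding saddle points and other problems*. Matecon, 1976, **12**: 747–756.

[2] L. D. POPOV. *A modification of the Arrow-Hurwicz method for search of saddle points*. Math. Notes, 1980, **28**(5): 845–848.

[3] Y. CENSOR, A. GIBALI, S. REICH. *The subgradient extragradient method for solving variational inequalities in Hilbert space*. J. Optim. Theory Appl., 2011, **148**(2): 318–335.

[4] Y. V. MALITSKY, V. V. SEMENOV. *An extragradient algorithm for monotone variational inequalities*. Cybernet. Systems Anal., 2014, **50**(2): 271–277.

[5] M. FUKUSHIMA. *A relaxed projection method for variational inequalities*. Math. Programming, 1986, **35**(1): 58–70.

[6] Songnian HE, Tao WU. *A modified subgradient extragradient method for solving monotone variational inequalities*. J. Inequal. Appl., 2017, **2017**(1): 1–14.

[7] Jiaxin CHEN, Minglu YE. *A new modified two-subgradient extragradient algorithm for solving variational inequality problems*. J. Math. Res. Appl., 2022, **42**(4): 402–412.

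[8] N. GOLOWICH, S. PATTATHIL, C. DASKALAKIS. *Tight last-iterate convergence rates for no-regret learning in multi-player games*. Advances in Neural Information Processing Systems, 2020, **33**.

[9] Yang CAI, A. OIKONOMOU, Weiqiang ZHENG. *Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities*. arXiv:2204.09228, 2022.

[10] E. GORBUNOV, A. TAYLOR, G. GIDEL. *Last-iterate convergence of optimistic gradient method for monotone variational inequalities*. arXiv:2205.08446, 2022.

[11] Lingqing SHEN, F. KILINÇ-KARZAN. *Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities*. arXiv:2604.07662, 2026.

[12] M. SEDLMAYER, D.-K. NGUYEN, R. I. BOŢ. *A fast optimistic method for monotone variational inequalities*. arXiv:2307.11281, 2023.

[13] D. BOOB, Qi DENG, M. KHALAFI. *First-order methods for stochastic variational inequality problems with function constraints*. arXiv:2304.04778, 2023.

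[14] Liang ZHANG, Niao HE, M. MUEHLEBACH. *Primal methods for variational inequality problems with functional constraints*. arXiv:2403.12859, 2024.

[15] Yan WU, Qi LUO, Yuyuan OUYANG. *Parameter-free first-order method for constrained variational inequalities*. arXiv:2611.00229, 2026.

[16] Yonghong YAO, L. O. JOLAOSO, Y. SHEHU, Jen-Chih YAO. *Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds*. arXiv:2609.32981, 2026.

[17] R. DÍAZ MILLÁN. *A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence*. arXiv:2606.17640, 2026.

[18] H. H. BAUSCHKE, P. L. COMBETTES. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.

[19] Songnian HE, Hongkun XU. *Uniqueness of supporting hyperplanes and an alternative to solutions of variational inequalities*. J. Global Optim., 2013, **57**(4): 1375–1384.

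[20] Z. OPIAL. *Weak convergence of the sequence of successive approximations for nonexpansive mappings*. Bull. Amer. Math. Soc., 1967, **73**(4): 591–597.
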